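# Undecidability of the Muddy Children Puzzle with Regular Announcements, and Sharp Colour Thresholds for Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parameterized verification of the muddy children puzzle and of its variant with $c$ hat colours. Every child sees all the others, answers are truthful and simultaneous, and the only input is the father's initial announcement. We show that it is undecidable whether, for all numbers of children, every child eventually learns its colour. This holds with two colours and a first-order announcement. We then determine for which numbers of colours one can decide *termination*, the weaker property that some child eventually learns. For regular announcements, termination is decidable with two colours and undecidable with three. For regular announcements that mention only the number of hats of each colour, it is decidable with three colours and undecidable with four. The three-colour procedure covers every Presburger condition on these numbers, and computes a Presburger formula for the limit of the iterated announcement of ignorance.

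## 1 Introduction

In the muddy children puzzle [FHMV95], each of $n$ children sees every forehead except its own. The father announces a fact about the mud, traditionally that somebody is muddy. He then asks repeatedly who knows their own state, and the children answer together. After the traditional announcement everybody eventually knows, whatever the value of $n$. After other announcements, some children stay ignorant forever.

Stan and Lin [SL21] treated such questions as parameterized verification problems, with worlds represented by words and sets of worlds by automata. Their semi-algorithm learns the order in which worlds disappear under an iterated announcement. It verifies termination of the traditional puzzle after a counting abstraction made by hand. They proposed to make this abstraction systematic through Presburger arithmetic, and to look for cutoffs.

They also proved that their logic is undecidable. In that proof, however, the agents observe nothing and the repeated announcement contains the program of a counter machine. This leaves open whether the puzzle itself can be verified automatically, with its usual observations and its usual question.

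**Summary of Results.** We allow $c$ colours and take the father's announcement as the only input. The *resolution problem* asks whether every child eventually learns its colour, for all $n$ and all worlds allowed by the announcement. The *termination problem* asks the same of at least one child. An announcement is *anonymous* if it depends only on the number of hats of each colour.

| | Regular announcements | Anonymous announcements (regular or Presburger) |
|---|---|---|
| Resolution | **undecidable for $c\ge2$** | decidable for $c=2$ [GS11]; open for $c\ge3$ |
| Termination | decidable for $c=2$; **undecidable for $c\ge3$** | **decidable for $c\le3$; undecidable for $c\ge4$** |

First, resolution is undecidable for the original two-colour puzzle (§4). The father need only restrict the number of children and make six statements of the form "a certain local pattern occurs somewhere". The first children to answer yes reveal where the world differs from the nearest excluded worlds, and this information suffices to check the zero tests of a counter machine.

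Second, the counting abstraction yields a complete method for termination with three colours (§5). The worlds that are eventually eliminated consist of a locally determined part and a bounded number of triangles. The bound does not depend on $n$, so the limit has a computable Presburger definition.

Third, termination is undecidable with three colours for regular announcements, and with four colours for anonymous regular ones (§6).

In each undecidable case the correct instances form a $\Pi^0_1$-complete set. Hence no cutoff can be computed from the announcement, and every sound semi-algorithm fails to verify some correct instance.

## 2 Preliminaries

**Words.** Positions are numbered from $0$. A *line* in $\Sigma^n$ consists of the $|\Sigma|$ words obtained from one word by varying one position. For a binary word $x$, let $x^i$ be $x$ with bit $i$ flipped.

For a nonempty set $L$ of binary words of the same length as $x$, let $d(x,L)$ be the Hamming distance from $x$ to $L$. Let $K(x,L)$ be the set of positions at which $x$ differs from at least one nearest word of $L$. Equivalently,
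$$K(x,L)=\{i : d(x^i,L)<d(x,L)\}.$$

**Vectors.** We write $e_a$ for the unit vectors and $|v|$ for the sum of the coordinates of $v$. The order $\le$, the minimum $\wedge$ and the maximum $\vee$ are coordinatewise. *Level $n$* of $\mathbb N^c$ is the set of vectors with $|v|=n$.

A subset of $\mathbb N^c$ is *recognizable* if, for some $\theta$ and $p$, membership depends only on the numbers $\min(v_a,\theta)$ and $v_a \bmod p$. The words whose letter counts lie in such a set form a regular language.

**Standard facts.** We use the following results.

- The letter counts of a regular language form an effectively Presburger set [Par66].
- Presburger arithmetic is decidable. Each formula is effectively equivalent to a Boolean combination of linear inequalities and congruences [Pre29].
- The integer solutions of a finite system of non-strict homogeneous linear inequalities with integer coefficients form a monoid with a computable finite set of generators (Gordan's lemma; see [Sch86]).
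- Halting is $\Sigma^0_1$-complete for deterministic two-counter machines started with zero counters [Min67], and for FRACTRAN programs [Con87], recalled in §6.1.

## 3 Our Framework

Let $\Sigma$ be a set of $c\ge2$ colours. A *world* is a nonempty word over $\Sigma$, with one letter per child. An *announcement* is a set $S$ of worlds. The other worlds are *excluded*.

**Definition 3.1.** For $x\in S$ and $t\ge1$, the set $\mathrm{Yes}_t(x)$ of children who answer yes in round $t$ is defined by induction. Child $i$ belongs to it if no $y\in S$ that differs from $x$ exactly at position $i$ satisfies $\mathrm{Yes}_s(y)=\mathrm{Yes}_s(x)$ for all $s<t$.

Child $i$ *learns* in $x$ if $i\in \mathrm{Yes}_t(x)$ for some $t$. The puzzle $S$ *resolves* if every child learns in every $x\in S$. It *terminates* if in every $x\in S$ some child learns.

For regular or Presburger announcements, both properties can be checked at any fixed length. Both problems therefore lie in $\Pi^0_1$. Hardness for $c$ colours implies hardness for more colours, since the father can exclude the extra ones.

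Call a set of worlds *stable* if no line meets it in exactly one world.

**Lemma 3.2.** The worlds in which nobody learns form the largest stable subset $S_\infty$ of $S$.

*Proof.* Let $S_k$ consist of the worlds of $S$ in which nobody answers yes during the first $k$ rounds. A world of $S_k$ lies in $S_{k+1}$ exactly when every line through it contains another world of $S_k$. So every stable subset of $S$ is contained in every $S_k$. At each length the decreasing sequence $(S_k)$ becomes constant, and its limit is stable. ∎

The sets $S_k$ are the state spaces produced by iterating the announcement $\nu$, "no child knows its colour". In the logic of [SL21], termination is the validity of $\{\nu!\}^*\bot$.

**Example 3.3.** With two colours, the only nonempty stable subset of $\{0,1\}^n$ is the whole cube. The puzzle thus terminates if and only if some world of each length is excluded. This is decidable when $S$ is regular.

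**Counting abstraction.** If $S$ is anonymous, so is $S_\infty$, and we identify both with their sets of count vectors in $\mathbb N^c$. The count vectors of a line form a *cell*
$$\triangle u=\{u+e_1,\dots,u+e_c\},\qquad u\in\mathbb N^c,$$
where $u$ counts the hats seen by the child concerned. Thus $S_\infty$ is the largest subset of $S$ that meets no cell in exactly one point. Two distinct points $v,v'$ of $\triangle u$ satisfy $v\wedge v'=u$, so distinct cells share at most one point.

## 4 Model Checking of the Muddy Children

In this section $\Sigma=\{0,1\}$. A *first-order announcement* is a sentence built from the predicates "child $i$ is muddy", $i=0$, $i=j+k$ and $i\equiv0 \pmod k$, for constants $k$. These sentences form the fragment of the logic PPAL of [SL21] without knowledge or announcement operators. They define regular languages.

**Theorem 4.1.** With two colours, the resolution problem for first-order announcements is $\Pi^0_1$-complete.

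### 4.1 Nearest Excluded Worlds

Fix a length at which the set $F$ of excluded worlds is nonempty, and write $d(x)=d(x,F)$.

**Lemma 4.2.** For $x\in S$, nobody answers yes before round $d(x)$, and $\mathrm{Yes}_{d(x)}(x)=K(x,F)\neq\emptyset$.

*Proof.* We show by induction on $t$ that $d(x)\ge t$ implies $\mathrm{Yes}_t(x)=\{i:d(x^i)<t\}$. For $t=1$ this is the definition.

Let $t>1$. By induction nobody answers yes in $x$ before round $t$. Each $x^i$ satisfies $d(x^i)\ge t-1$, and so lies in $S$. Again by induction, somebody answers yes in $x^i$ before round $t$ exactly when $d(x^i)=t-1$. ∎

A parity condition ensures that only child $0$ can remain ignorant.

**Lemma 4.3.** Let $F=0F_0\cup1F_1$, where $F_0$ and $F_1$ are nonempty and the number of ones has the same parity in all their words. Some child fails to learn in some world of this length if and only if there is a word $z$ with
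$$d(z,F_0)=d(z,F_1)\ge1\quad\text{and}\quad K(z,F_0)=K(z,F_1).\tag{1}$$

*Proof.* Let $x=bz\in S$ and $\delta_a=d(z,F_a)$ for $a\in\{0,1\}$. Then $\delta_0\equiv\delta_1\pmod 2$ and
$$d(x)=\min(\delta_b,\,1+\delta_{1-b}).$$
The two arguments are different, and $0\in K(x,F)$ exactly when the second is smaller. Hence the pair $(d(x),K(x,F))$ determines the parity of $\delta_0$.

Flipping a bit $i\ge1$ changes this parity. By Lemma 4.2, either $x^i$ is excluded, or the answers in $x$ and $x^i$ differ by round $d(x)$. So every child $i\geq 1$ answers yes in all rounds after $d(x)$.

Now consider child $0$. If $\delta_0\ne\delta_1$, then $d(0z)\ne d(1z)$, and child $0$ learns.

Otherwise let $\delta=\delta_0=\delta_1$, which is positive because $x\in S$. In each world $az$, the first yes comes in round $\delta$, from the children at the positions $K(z,F_a)$ of $z$. If these two sets differ, child $0$ learns.

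If they agree, the answers in $0z$ and $1z$ agree up to round $\delta$. By induction they agree in every later round, since all children $i\ge1$ answer yes and child $0$ answers no. So child $0$ never learns. ∎

**Example 4.4.** Exclude $01100$, $00011$, $11010$ and $10101$. In both $00000$ and $10000$, children $1$ to $4$ answer yes in round $2$. Child $0$ never learns.

### 4.2 Checking Zero Tests

Fix a deterministic two-counter machine. An instruction is selected by the state and by which counters are zero, and it changes each counter by $-1$, $0$ or $1$.

A *record* has $w$ bits, where $w\ge8$ is even. It contains the code of a state and, for each counter, a *flag* and two *move bits*. Flag $1$ claims that the counter is positive. The sum of the move bits, minus $1$, is the change made to the counter.

Fix $N\ge1$. Let $R\subseteq\{0,1\}^{wN}$ consist of the sequences of records $0,\dots,N-1$ such that:

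- the first record has the initial state and both flags $0$;
- the last record has the halting state;
- for $t<N-1$, the instruction selected by the state and flags of record $t$ agrees with its move bits and with the state of record $t+1$.

For $x\in R$ and $k\in\{1,2\}$, let $f_k(p)$ be the flag of counter $k$ in record $p$. Let $\mathrm{val}_k(p)$ be the sum of the changes to counter $k$ in the records before $p$. Call $x$ *correct* if $\mathrm{val}_k(p)\ge f_k(p)$ for all $k$ and $p$, with equality whenever $f_k(p)=0$. The machine halts if and only if a correct word exists for some $N$.

Let $y_{k,p}$ be the word whose ones are the flag of counter $k$ in record $p$ and the move bits of counter $k$ in all records $t\ge p$. Let $o$ have zeros at all flags and ones elsewhere. Define five *tests*:
$$T_1=R,\quad T_2=\{0,1\}^{wN},\quad T_3=\{y_{1,p}:p<N\},\quad T_4=\{y_{2,p}:p<N\},\quad T_5=\{o\}.$$

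**Lemma 4.5.** A word $x\in R$ is correct if and only if the sets $K(x,T_j)$ together cover all positions.

*Proof.* The first two sets are empty. Test $T_5$ covers the flags equal to $1$ and all other bits equal to $0$. A bit equal to $1$ that is not a flag is covered by $T_3$ or $T_4$, since one of these tests is identically $0$ there.

Only the zero flags remain. If $f_k(p)=0$, this flag is covered exactly when $y_{k,p}$ is nearest to $x$ in $T_{k+2}$. Since $f_k(0)=0$, counting differences gives
$$d(x,y_{k,p})-d(x,y_{k,0})=2\big(\mathrm{val}_k(p)-f_k(p)\big).$$
So all zero flags, including those of record $0$, are covered exactly when this quantity is always nonnegative and vanishes at every zero flag. ∎

### 4.3 Proof of Theorem 4.1

We construct $F_0$ and $F_1$ so that (1) forces the five tests to be applied to a single word of $R$.

Their words consist of a five-bit *header* followed by $N$ blocks. Each block has $w$ *data pairs* of bits, and $2w$ *slack pairs* for each of four *zones*. A pair is *flat* if it is $00$ or $11$, and *split* otherwise. A split pair encodes its first bit. Assign zone $1$ to both $T_1$ and $T_2$, and zones $2,3,4$ to $T_3,T_4,T_5$.

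- $F_1$ consists of the words with header $11111$ in which all pairs are flat.
- $F_0=U_1\cup\dots\cup U_5$. In $U_j$, the header has a single $1$, in place $j$. The data pairs are split and encode a word of $T_j$. The slack pairs in the zone of $T_j$ all equal $01$, and the other slack pairs are flat.

Both sets are nonempty. All their words have an odd number of ones, because $w$ is even. We claim that (1) has a solution if and only if there is a correct word with $N$ records.

**From a solution to a correct word.** Let $z$ satisfy (1), and let $K$ be the common set.

Suppose that no word of $F_0$ nearest to $z$ lies in $U_j$. Then all these nearest words have $0$ in header place $j$, whereas all words of $F_1$ have $1$ there. Exactly one of $K(z,F_0)$ and $K(z,F_1)$ would contain this place, which is impossible. Hence all five $U_j$ are nonempty and equally far from $z$, and
$$K=K(z,U_1)\cup\dots\cup K(z,U_5).$$

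If a data pair of $z$ were flat, $K(z,F_1)$ would avoid it and $K(z,F_0)$ would meet it. So the data pairs are split and encode a word $x$. Both bits of every data pair then lie in $K(z,F_1)=K$.

Each $U_j$ is a product of a header part, a data part and a slack part. All five headers occur among the nearest words, so $K$ contains the whole header. As $K=K(z,F_1)$, the header of $z$ is $00000$.

The sets $U_1$ and $U_2$ therefore have equal header costs, and their slack parts are identical. It follows that $d(x,T_1)=d(x,T_2)=0$, so $x\in R$. Finally, the data part of $K(z,U_j)$ consists of the pairs indexed by $K(x,T_j)$. These sets cover all positions, so $x$ is correct by Lemma 4.5.

**From a correct word to a solution.** Let $x$ be correct. Take header $00000$, encode $x$ in the data pairs, and make all slack pairs split. In the zone of $T_j$, let exactly
$$s_j=2+\tfrac32wN-d(x,T_j)$$
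of the $2wN$ pairs be $10$. This is possible because $0\le d(x,T_j)\le wN$ and $s_1=s_2$. The resulting word $z$ satisfies
$$d(z,U_j)=1+2d(x,T_j)+6wN+2s_j=5+9wN=d(z,F_1).$$

The set $K(z,F_1)$ contains every position, and so does $K(z,F_0)$. Indeed, $U_j$ covers header place $j$, the data pairs are covered by Lemma 4.5, and a zone is covered by any $U_j$ assigned to another zone. This proves the claim.

**The announcement.** The father says that $n=6+18wN$ for some $N\ge1$, and that the world lies in none of the six sets $0U_1,\dots,0U_5,1F_1$.

Uniformly in $N$, each of these sets is defined by conditions on the first six bits, the first and last blocks, and pairs of consecutive blocks. For $T_{k+2}$, require that the two move bits of counter $k$ in record $t$ have a common value $g_t$, with
$$g_{-1}=0,\qquad g_t=g_{t-1}+f_k(t),\qquad g_{N-1}=1,$$
and that all bits not belonging to counter $k$ are zero. For the other tests the conditions are immediate. The announcement is therefore first-order.

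By Lemma 4.3 and the claim, the puzzle resolves if and only if the machine does not halt. ∎

## 5 Counting Abstraction with Three Colours

**Theorem 5.1.** For an anonymous three-colour announcement given by a Presburger formula, the set $S_\infty\subseteq\mathbb N^3$ is effectively Presburger. In particular, termination is decidable, and the sizes at which it fails form an effectively ultimately periodic set.

The case of two colours follows by excluding the third.

Let $F=\mathbb N^3\setminus S$. Call a set *closed* if, whenever it contains two points of a cell, it contains the third. Closed sets are the complements of stable sets. So $S_\infty$ is the complement of the least closed superset $\mathrm{cl}(F)$ of $F$.

### 5.1 Merging Triangles

Fix a level $n\geq 1$. For $w\in\mathbb N^3$ with $|w|\le n$, the *triangle*
$$T(w)=\{v\ge w:|v|=n\}$$
has *size* $n-|w|$. Triangles are closed: if two points of $\triangle u$ are above $w$, so is their minimum $u$.

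We say that $T(w)$ and $T(w')$ *touch* if $|w\vee w'|\le n+1$. Two triangles that meet the same cell $\triangle u$ touch, since $w\vee w'\le u+e_a+e_b$ for some $a,b$.

The next lemma is the triangle filling property of Salo and Schabanel [SS23]. We include a proof in our coordinates.

**Lemma 5.2.** If $T(w)$ and $T(w')$ touch and have sizes $s$ and $s'$, the closure of their union is $T(w\wedge w')$. Its size is at most $s+s'+1$.

*Proof.* Let $D$ be a closed set containing both triangles, and suppose $w_a>w'_a$. Consider the row $T(w-e_a)\setminus T(w)$.

The vector $(w\vee w')-e_a$ has sum at most $n$. Increasing a coordinate other than $a$ until the sum is $n$ gives a point of the row that lies in $T(w')$, hence in $D$. Any two consecutive points of the row form a cell with a point of $T(w)$. So $D$ contains the whole row, and $T(w-e_a)\subseteq D$.

This larger triangle still touches $T(w')$. Repeating the argument gives $T(w\wedge w')\subseteq D$. That triangle is closed and contains both given ones. The size bound follows from $|w\wedge w'|=|w|+|w'|-|w\vee w'|$. ∎

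Call a triangle $T$ *spanned* if $T=\mathrm{cl}(F\cap T)$. Start from the points of $F$ at level $n$, viewed as triangles of size $0$. Merge touching triangles by Lemma 5.2 until no two touch. Every triangle produced is spanned.

No cell meets two of the *final* triangles, so their union is closed and equals $\mathrm{cl}(F)$ at level $n$. The points of a triangle are connected through cells. Hence every spanned triangle lies in a single final triangle.

We also use the observation of Aizenman and Lebowitz [AL88] on intermediate scales:

(∗) For every integer $B\ge1$, a final triangle of size at least $B$ contains a spanned triangle of size in $[B,2B)$.

Indeed, take the first triangle of size at least $B$ among those merged to form it. It arises from two triangles of size at most $B-1$.

### 5.2 A Uniform Bound

**Lemma 5.3.** One can compute $B$ and $M$ such that, at every level, at most $M$ final triangles have size at least $B$.

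*Proof.* Write $F$ as a Boolean combination of inequalities $\alpha_k\cdot v\ge\beta_k$ and congruences modulo $p$. Let
$$\Lambda=\{z\in p\mathbb Z^3:|z|=0\}.$$
Prescribe a sign, $\ge0$ or $\le0$, for each of the forms $\alpha_k\cdot z$ and $z_1,z_2,z_3$. By Gordan's lemma, the elements of $\Lambda$ with these signs form a monoid with a computable finite set of generators. Let $B\ge1$ bound the $\ell_1$-norms of the generators over all choices of signs.

The *profile* of a triangle $T(w)$ of size $s$ consists of:

- the size $s$;
- the residue of $w$ modulo $p$;
- the truth values of $\alpha_k\cdot(w+r)\ge\beta_k$, for all $k$ and all $r\in\mathbb N^3$ with $|r|=s$.

The profile determines $(F\cap T(w))-w$, and therefore whether $T(w)$ is spanned. Let $M$ bound the number of profiles with $B\le s<2B$. This bound is computable and independent of the level.

Suppose that $T(w)$ and $T(w')$ are spanned triangles at level $n$ with the same profile and size $s\ge B$. Then $w'-w\in\Lambda$. Write it as a sum $g_1+\dots+g_\ell$ of generators for one choice of signs, and put $w^{(i)}=w+g_1+\dots+g_i$.

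Every coordinate and every form $\alpha_k$ varies monotonically along this sequence. So each $w^{(i)}$ lies in $\mathbb N^3$. Moreover, an inequality with the same truth value at both ends keeps that value throughout. All the triangles $T(w^{(i)})$ thus have the same profile, and are spanned.

Consecutive triangles intersect, because
$$|w^{(i)}\vee w^{(i+1)}|\le n-s+B\le n.$$
Hence $T(w)$ and $T(w')$ lie in the same final triangle. By (∗), each final triangle of size at least $B$ contains a spanned triangle with one of the $M$ profiles, and we have shown that no two use the same profile. ∎

*Proof of Theorem 5.1.* Let $E$ be the union, over all levels, of the spanned triangles of size less than $B$. It contains $F$. It is effectively Presburger, since for each $s<B$ we can list the subsets of a triangle of size $s$ whose closure is the whole triangle.

A vector $v$ lies outside $\mathrm{cl}(F)$ if and only if there are $w^{(1)},\dots,w^{(M)}\in\mathbb N^3$ for which the set
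$$C=\{v' : |v'|=|v|,\text{ and } v'\in E\text{ or }v'\ge w^{(k)}\text{ for some }k\}$$
is closed and does not contain $v$.

Indeed, any such closed set contains $\mathrm{cl}(F)$ at this level. Conversely, Lemma 5.3 shows that $\mathrm{cl}(F)$ at this level has this form, with unused vectors $w^{(k)}$ chosen of sum greater than $|v|$. Closedness is a first-order condition on cells, so the criterion is a Presburger formula. ∎

## 6 Undecidability of Termination

One more colour defeats each of the procedures in Example 3.3 and Theorem 5.1.

**Theorem 6.1.** The termination problem is $\Pi^0_1$-complete:

1. for regular announcements with three colours;
2. for anonymous regular announcements with four colours.

In both reductions, the elimination of worlds travels along a copy of a graph. If it reaches a designated root, all worlds of that size are eliminated.

### 6.1 Periodic Grid Graphs

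A *grid graph* is a subgraph, not necessarily induced, of the nearest-neighbour graph on $\{0,\dots,h\}\times\mathbb N^2$. It is *recognizable* if its vertex set is recognizable and, for each of the three directions, so is the set of lower endpoints of its edges in that direction.

**Lemma 6.2.** Given a recognizable grid graph $Z$ and a vertex $r$ with first coordinate $h$, it is $\Pi^0_1$-hard to decide whether the component of $r$ is infinite.

*Proof.* A FRACTRAN program consists of positive fractions $a_1/b_1,\dots,a_\ell/b_\ell$ in lowest terms and an integer $x_0\ge1$. Starting from $x_0$, it replaces $x$ by $xa_s/b_s$ for the first $s$ with $b_s\mid x$. It halts if there is no such $s$.

Multiplying every numerator by a prime larger than all denominators changes none of the divisibility tests. We may therefore assume $a_s>b_s$.

Simulate the program on $\{0,\dots,\ell\}\times\mathbb N^2$ by the following deterministic steps:

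- $(0,i,j)\to(0,i+1,j-1)$ if $j>0$;
- $(0,i,0)\to(s,i,0)$ for the first $s$ with $b_s\mid i$, if there is one;
- $(s,i,j)\to(s,i-b_s,j+a_s)$ if $s\geq 1$ and $i\ge b_s$;
- $(s,0,j)\to(0,0,j)$ if $s\geq 1$.

The sum $i+j$ never decreases. If the program does not halt, the run from $(0,x_0,0)$ visits infinitely many configurations. If the run ends at $\gamma$, the undirected component of $(0,x_0,0)$ consists of the configurations whose runs end at $\gamma$. There are finitely many, because their sums are bounded.

To draw this graph, treat the first grid coordinate as height. Represent $(q,i,j)$ by a full vertical path at the horizontal position $(2(\ell+1)i+2q,\,2j)$. Represent a step from position $(y,z)$ to position $(y',z')$ by the horizontal walk with corners
$$(y,z),\ (y,z+1),\ (y'+1,z+1),\ (y'+1,z'+1),\ (y',z'+1),\ (y',z').$$
Its inner vertices have an odd coordinate, so they avoid all vertical paths.

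These walks have bounded length. Give each triple $(q,\,i\bmod P,\,j\bmod P)$ its own height, and draw there the steps leaving the corresponding configurations. For a computable, sufficiently large $P$, distinct walks are disjoint.

The resulting grid graph is recognizable, and its components correspond to those of the configuration graph. Let $r$ be the top of the path representing $(0,x_0,0)$. ∎

We fix $Z$ and $r$ for the rest of the section. Each of the two puzzles below terminates exactly when the component of $r$ is infinite.

### 6.2 Three Colours

Double all coordinates of $Z$ and add the midpoints of its edges. This gives an induced subgraph of the grid.

Let $N$ be larger than all coordinates of $2r$. Encode each vertex $(t,y,z)$ with $y,z\le N$ by $1^t0^{2h-t}$, followed by the letter-by-letter interleaving of $1^y0^{N-y}$ and $1^z0^{N-z}$. Two codes differ in one bit exactly when their vertices are adjacent.

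Let $W$ be the set of codes, $O$ the set of codes with $y=N$ or $z=N$, and $\rho\notin O$ the code of $2r$. If the component of $r$ is infinite, a path in $W$ joins $\rho$ to $O$ for every $N$. If it is finite, there is no such path for large $N$.

Let $Q=\{0,1,2\}^{2h+2N}$. Let $H$ consist of the words of $Q$ that contain a $2$ and for which every replacement of the $2$s by bits gives a word of $W$.

**Lemma 6.3.** If $W'$ is a union of components of $W$, then $Q\setminus(H\cup W')$ is stable.

*Proof.* Take a line $\{y_0,y_1,y_2\}$, indexed by the varying letter. We show that it does not contain exactly two words of $H\cup W'$.

If a fixed position holds a $2$, the line avoids $W$, and $y_2\in H$ exactly when $y_0,y_1\in H$.

Otherwise $y_2\in H$ exactly when $y_0,y_1\in W$. In that case $y_0$ and $y_1$ are adjacent, so both or neither lie in $W'$. If $y_2\notin H$, at most one word of the line lies in $H\cup W'$. ∎

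For $b\in\{0,1,2\}$, put
$$G_b=\Big\{x\in Q:\sum_i x_i-\sum_i\rho_i\not\equiv b \pmod 3\Big\}.$$

**Lemma 6.4.** The only stable subsets of $G_b$ are $\emptyset$ and $G_b$.

*Proof.* Every line meets $G_b$ in exactly two words. So $G_b$ is stable, and it suffices to show that it is connected through lines.

We show by induction on the length that the words whose sum avoids a given residue are connected. Length $1$ is clear. For greater lengths, the three slices given by the first letter are connected by induction. Any two slices share a suffix, since its sum has to avoid only two residues. ∎

*Proof of Theorem 6.1(1).* Add two children in front. The father announces that, for some admissible $N$, the world is $abx$ with $x\in Y_{ab}$, where
$$(Y_{ab})_{a,b\in\{0,1,2\}}=\begin{pmatrix}Q\setminus(H\cup O)&Q\setminus\{\rho\}&Q\\ Q&G_1&G_0\\ Q\setminus\{\rho\}&G_2&G_1\end{pmatrix}.$$

This announcement is effectively regular. Taken over all $N$, the sets $W$, $O$ and $\{\rho\}$ are regular because $Z$ is recognizable. Regularity of $H$ follows from closure under substitution and Boolean operations. The sets $G_b$ are regular because the letter sum of $\rho$ does not depend on $N$.

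The lines that vary one of the first two letters are the rows and columns of this matrix, at a fixed $x$. At $x=\rho$, the entries present are
$$00,\ 02,\ 22,\ 21,\ 11,\ 10.\tag{2}$$
They form a single cycle, with two entries in every row and column.

*Finite component.* Choose $N$ so that $\rho$ is not joined to $O$. Let $W'$ be the union of the components that meet $O$, and shrink $Y_{00}$ to $Q\setminus(H\cup W')$. This set still contains $\rho$.

Every entry of the matrix is now stable. At $x=\rho$, each row and column has two entries present, by (2). At $x\ne\rho$, each has at least two, because any two distinct sets $G_b$ cover $Q$. We have found a nonempty stable subset of the announcement, so the puzzle does not terminate.

*Infinite component.* Fix $N$ and a stable subset of the announcement. Its slices $X_{ab}\subseteq Y_{ab}$ are stable.

Take a path $\rho=x_0,x_1,\dots,x_k\in O$ in $W$, where $k\ge1$. The third word on the line through $x_i$ and $x_{i+1}$ lies in $H$. Since $x_k\notin X_{00}$, stability shows that no $x_i$ lies in $X_{00}$.

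Following the cycle (2), we find that $\rho$ lies in none of $X_{11},X_{21},X_{22}$. By Lemma 6.4 these three slices are empty. Row $2$ and column $1$ then give $X_{20}=X_{01}=\emptyset$. The remaining rows and columns give
$$X_{00}=X_{02}=X_{12}=X_{10}.$$
Now $x_1\in G_0\setminus X_{12}$, so Lemma 6.4 shows that these slices are empty too. The puzzle terminates. ∎

### 6.3 Four Colours: Wires

We identify a level of $\mathbb Z^4$ with $\mathbb Z^3$ by dropping the fourth coordinate. A cell then becomes $\{u,u+e_1,u+e_2,u+e_3\}$. Distances are taken in the maximum norm on $\mathbb Z^3$.

A *segment* with *colours* $\{a,b\}$ is a sequence of at least two *nodes* $w+t(e_a-e_b)$, for consecutive integers $t$. Its *links* are the cells that contain two consecutive nodes. The other two points of a link are *holes*. The *body* of a segment is the union of its links.

Segments $\sigma$ and $\tau$ form a *junction* if $\tau$ starts at a node of $\sigma$ and leaves in a direction $e_a-e_b$, where $b$ is not a colour of $\sigma$. A *network* is a family of segments in which any two form a junction or are at distance more than $3$, and no three form junctions pairwise.

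**Lemma 6.5.** In a network, no node is a hole, and a cell that is not a link contains at most two points that are nodes or holes.

*Proof.* A cell can meet two bodies only if their segments are within distance $3$. So no cell meets three bodies, and it suffices to treat one segment and one junction. We use all four coordinates.

For one segment, permute and translate the coordinates so that its colours are $\{1,2\}$ and its nodes have $(v_3,v_4)=(0,0)$. Its holes then have $(v_3,v_4)=(1,0)$ or $(0,1)$.

Suppose that $\triangle u$ has three points in the body. One of them is $u+e_1$ or $u+e_2$, so $u_3,u_4\ge0$. Another is $u+e_3$ or $u+e_4$, so $u_3=u_4=0$. This latter point is a hole, and the only link that can contain it is $\triangle u$. So $\triangle u$ is a link.

For a junction, let $\sigma$ be as above, and let $\tau$ leave the origin in a direction $e_a-e_3$. The body of $\sigma$ lies in $v_3\ge0$. The successive links $\triangle u$ of $\tau$ have $u_3=-1,-2,\dots$. So the body of $\tau$ meets $v_3\ge0$ only in the origin, and meets $v_3=-1$ only in its first link. In particular, the two bodies share only their common node.

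For a cell with $u_3\ge0$ or $u_3\le-2$, the one-segment case now applies. A cell with $u_3=-1$ has one point with $v_3=0$ and three with $v_3=-1$. Unless it is the first link of $\tau$, at most one of these three lies in that link. ∎

**A network for $Z$.** Let $J$ be an integer, to be fixed shortly. For each vertex $z$ of $Z$, put $o_z=(30,30,J)+60z$. Take three *axis pieces*
$$o_z+(t,0,0),\qquad o_z+(10,t,10),\qquad o_z+(-10,10,t)\qquad(-20\le t\le20),$$
with colours $\{1,4\}$, $\{2,4\}$ and $\{3,4\}$. Take also two *connectors*
$$o_z+(10,-t,t),\qquad o_z+(-10,t,-t)\qquad(0\le t\le10).$$

The first connector leaves piece $1$ in direction $e_3-e_2$, and leaves piece $2$ in direction $e_2-e_3$. The second leaves piece $1$ in direction $e_2-e_3$, and leaves piece $3$ in direction $e_3-e_2$. All four meetings are junctions.

For each edge of $Z$ in direction $a$, fill the gap between the two collinear pieces of type $a$, merging them into one segment. Segments that do not meet are at distance at least $10$, as their offsets modulo $60$ show. Every junction joins a connector to an axis segment. We therefore have a network whose components correspond to those of $Z$.

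Write $o_r=(x_0,y_0,z_0)$. All nodes so far have $v_1\le x_0+20$. Extend piece $1$ of $r$ up to $(x_0+40,y_0,z_0)$. From that point add a *trigger* segment in direction $e_1-e_2$, ending at
$$\rho=(m,0,z_0),\qquad m=x_0+y_0+40.$$
The trigger forms one junction and is far from all other segments. Since $m$ does not depend on $J$, we can set $J=m+30$.

Let $W$ and $H$ now denote the nodes and holes of this network. They are effectively recognizable subsets of $\mathbb N^3$, with the following properties.

- **(N1)** The component of $\rho$ is infinite if and only if that of $r$ is.
- **(N2)** Every point of $W\cup H$ other than $\rho$ has $v_1\le m-1$ and $v_3\ge m+9$.
- **(N3)** All points of $W\cup H$ with $v_1=m-1$ lie in one link, the link containing $\rho$.

### 6.4 Four Colours: Collapse

We place the network inside a stable set that depends entirely on the point $\rho$. Define subsets of $\mathbb N^3$ by
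$$X=\{v: v_1<m,\ \ v_1+v_3\ge m,\ \ (v_2\ge1\text{ or }v_1+v_3>m)\},$$
$$A=\{\dots,(m,2,0),(m,1,0),(m,0,1),(m,0,2),\dots\}.$$
We regard $A$ as a path in the order displayed. It contains $\rho$. By (N2), the rest of $W\cup H$ lies in $X$.

**Lemma 6.6.** No cell $\triangle u$ with $u\in\mathbb N^3$ meets $X\cup A$ in exactly one point. Any two consecutive points of $A$ are the only points of $X\cup A$ in some such cell.

*Proof.* There are four cases.

- Suppose $u_1\ge m$. The cell avoids $X$. It contains two consecutive points of $A$ if $u_1=m$ and $u_2u_3=0$, and avoids $A$ otherwise. Every consecutive pair arises in this way.
- Suppose $u_1<m$ and $u_1+u_3\ge m$. Then $u+e_2$ and $u+e_3$ lie in $X$.
- Suppose $u_1+u_3=m-1$. Then $u$ and $u+e_2$ lie outside $X\cup A$. The other two points both lie in it if $u_2\ge1$, and both lie outside it if $u_2=0$.
- Suppose $u_1+u_3<m-1$. The cell avoids $X\cup A$. ∎

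*Proof of Theorem 6.1(2).* The father announces that the count vector $v\in\mathbb N^4$ satisfies the following conditions:

- $|v|>m+z_0$;
- $(v_1,v_2,v_3)\in(X\cup A)\setminus H$;
- if $(v_1,v_2,v_3)\in W$, then $v_4\ge1$.

This set $S$ is effectively recognizable, so the announcement is anonymous and regular. We view level $n$ as the set of points of $\mathbb N^3$ with sum at most $n$.

*Infinite component.* Let $Y\subseteq S$ be stable at a level $n>m+z_0$. The coordinate sum changes by at most $1$ between consecutive nodes. So, by (N1), some path of nodes leads from $\rho$ to a node of sum $n$, through nodes of smaller sum.

The last node has $v_4=0$ and is excluded. Each link of the path is a cell of $\mathbb N^4$, because its two nodes lie in $\mathbb N^4$, and its holes are excluded. Stability, applied backwards along the path, gives $\rho\notin Y$.

The points of $A$ with sum at most $n$ form a subpath containing $\rho$. By Lemma 6.6 the same argument gives $Y\cap A=\emptyset$, so $Y\subseteq X$.

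Suppose that $Y$ is nonempty, and take $v\in Y$ with least $v_3$. Every point of $X$ has $v_3\ge1$, so $\triangle(v-e_3)$ is a cell of $\mathbb N^4$. Its other three points have a smaller third coordinate. It therefore meets $Y$ only in $v$, a contradiction. The puzzle terminates.

*Finite component.* Let $W_0$ be the component of $\rho$, and let $n$ exceed the coordinate sums of all its nodes. Put
$$Y=(X\cup A)\setminus\big(H\cup(W\setminus W_0)\big).$$
At level $n$, this set lies in $S$ and contains $\rho$. We check that no cell $\triangle u$ meets it in exactly one point.

- If the cell avoids $(W\cup H)\setminus\{\rho\}$, Lemma 6.6 applies.
- If the cell is a link, its holes lie outside $Y$, and both or neither of its nodes lie in $Y$.
- Otherwise (N2) gives $u_1\le m-1$ and $u_3>m$. If $u_1\le m-2$, the whole cell lies in $X$, and Lemma 6.5 leaves at least two of its points in $Y$. If $u_1=m-1$, its three points with $v_1=m-1$ lie in $X$. By (N3) at most one of them lies in $W\cup H$, so again two lie in $Y$.

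Thus $Y$ is nonempty and stable at level $n$, and the puzzle does not terminate. ∎

## 7 Related and Future Work

**Related Work.** The closest work is that of Stan and Lin [SL21], whose regular Kripke structures include all the regular puzzles considered here. Miller and Moss [MM05] proved undecidability of satisfiability for logics with iterated announcements. Both results rely on formulas designed for the reduction. Theorems 4.1 and 6.1 keep the observations and the question of the ordinary puzzle, and vary only the initial factual announcement. Theorem 5.1 needs no regularity assumption on the disappearance relation, on which termination of the learning procedure of [SL21] depends.

Gierasimczuk and Szymanik [GS11] analysed anonymous announcements with two colours. There, the puzzle resolves at a given size exactly when some count of that size is excluded. Van Ditmarsch [vD25] gives small announcements for which all children learn and others for which they do not. Lasry, Morel and Solimini [LMS89] showed that common knowledge can be uncomputable in their general formalization of knowledge games.

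The merging process of §5.1 is due to Salo and Schabanel [SS23], and observation (∗) comes from bootstrap percolation [AL88]. The new step in §5 is the uniform bound of Lemma 5.3. Checking counter machines through minimal costs is familiar from weighted automata [ABK11]. Periodic three-dimensional wiring has been used to prove undecidability for sandpiles [Cai18].

**Future Work.** We have not settled resolution for anonymous announcements with three or more colours. It depends on who answers yes in which round, and $S_\infty$ does not record this. We also leave open the complexity of the three-colour termination problem for anonymous announcements. The bound $M$ in Lemma 5.3 is crude, and an implementation could instead increase the number of triangles until the limit is found.
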